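\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,mathtools}
\providecommand{\R}{\mathbb{R}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{#1,#2}

\begin{document}

\title{The Optimal Exponent of Saddle Point Optimization with Minimization Oracles on Strongly Convex--PL Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A saddle point of $\min_x\max_y f(x,y)$ can be sought by calling a minimization oracle for each player and moving toward its answer with a small learning rate. The cost then grows with the square of the interaction strength $\sigma$. We ask whether a more elaborate outer algorithm can do better. On functions that are strongly convex in $x$ and satisfy the Polyak--\L{}ojasiewicz (PL) inequality in $y$, we show that the exponent two is optimal. An alternating learning rate update converges globally and halves the error in $O(\sigma^2)$ exact oracle calls. Conversely, for every $\alpha>0$ and all large $\sigma$, a randomized algorithm that sees $f$ only through exact global minimizers and maximizers needs more than $\sigma^{2-\alpha}$ rounds, even with polynomially many queries per round. This holds already in dimension $O(\log^2\sigma)$, where values and gradients would solve the same instances at polylogarithmic cost. The construction gives two further tight exponents, also in squared logarithmic dimension and without access to values or gradients. An oracle that removes a fraction $\delta$ of the error of a convex function needs $\delta^{-1+\alpha}$ rounds, and two-block minimization with condition number $\kappa$ needs $\kappa^{1-\alpha}$ rounds.
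\end{abstract}

\keywords{Minimax Optimization, Saddle Point Optimization, Minimization Oracle, Lower Bounds}

\maketitle
\sloppy

\section{Introduction}

This paper concerns the min--max problem
\begin{equation}
\min_{x\in\R^m}\max_{y\in\R^n} f(x,y)
\end{equation}
when $f$ is reached only through two solvers. One minimizes $f(\cdot,y)$ for a given $y$, and the other maximizes $f(x,\cdot)$ for a given $x$. In robust adversarial reinforcement learning each solver is a complete learning algorithm \cite{pinto}. In simulation-based robust design it can be an evolution strategy \cite{amm}.

First-order approaches are well understood. Accelerated methods exist for strongly convex--concave functions \cite{wangli,kovalev}, and concavity can be replaced by the Polyak--\L{}ojasiewicz (PL) inequality \cite{nouiehed,yang}. Polynomial lower bounds such as \cite{ouyang} need a dimension at least proportional to the number of iterations. This is unavoidable for convex problems, because in low dimension cutting plane methods depend only logarithmically on the conditioning \cite{ny}.

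The oracle-based approach was analyzed by Akimoto \cite{akimoto} and developed further in \cite{amm}. Each player moves toward the answer of its solver with a learning rate $\eta$. Near a strict saddle point with interaction strength $\bar\sigma$, and with exact oracles, the best choice is $\eta=1/(1+\bar\sigma^2)$. Halving the error then takes on the order of $\bar\sigma^2$ iterations. Open question~(IV) of \cite{akimoto} concerns improving this rate when the interaction is ill conditioned. Later evolutionary methods address strong interaction by working with values of the worst-case objective \cite{miyagi}.

There are many candidates for an improvement that uses the oracles alone: momentum, extrapolation \cite{varadhan}, Anderson acceleration \cite{walker}, quasi-Newton updates, or a metric learned from a population of queries. On a strongly convex--concave quadratic the composition of the two oracles is affine, so $m+1$ evaluations determine the solution. One might therefore expect the dependence on the interaction to be removable whenever the dimension is small.

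We show that it is not removable on strongly convex--PL functions. Our contributions are twofold.

First, we determine the optimal exponent on this class. An alternating form of the learning rate update converges globally at rate $1-\Theta(\sigma^{-2})$ with oracles of constant accuracy (Theorem~\ref{thm:upper}). No randomized algorithm that uses only the oracles can lower the exponent, even in dimension $O(\log^2\sigma)$ and with polynomially large populations (Theorem~\ref{thm:lower}). In the hard instances neither subproblem has a spurious stationary point.

Second, we obtain the same conclusion for two basic convex problems. Without values or gradients, no exponent is gained by post-processing a slowly converging solver (Theorem~\ref{thm:weak}) or the steps of alternating minimization (Theorem~\ref{thm:am}). Accelerated alternating minimization, as in \cite{diak}, uses gradients in addition to block minimizers.

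The lower bounds combine several known ideas. Revealing one random direction per round goes back to Nemirovski \cite{nem94}, and the use of a bounded map to handle arbitrarily large queries follows Carmon et al.~\cite{carmon}. Nested subproblems that restart one another appear in the Klee--Minty cube \cite{klee}, in its random variants \cite{matousek}, and in Blanchard's lower bounds for limited memory \cite{blanchard}. The new step is to fit $b^k$ successive discoveries into a smooth convex function with condition number $(O(b))^k$, and to realize the resulting descent field by exact oracles.

Among related results, Garber \cite{garber} rules out acceleration with weak proximal oracles, and \cite{goldberg} studies best-response queries in finite games. The exponential bounds for fixed points \cite{hpv} and for general min--max problems \cite{bernasconi} concern problems without a convex objective.

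\section{Formulation}

\paragraph{Notation}
We write $\abs{\cdot}$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm, and $\norm{z}_\Lambda^2=z^{\mathrm T}\Lambda z$. For $f\in\mathcal C^2$, the blocks of the Hessian are $H_{x,x}$, $H_{x,y}$, $H_{y,x}$ and $H_{y,y}$. The letter $C$ denotes absolute constants that may change between occurrences.

\paragraph{Strongly Convex--PL Function}
Let $F(x)=\sup_y f(x,y)$ be the worst-case objective. The class $\mathcal F(\sigma)$ consists of all $f\in\mathcal C^2(\R^m\times\R^n,\R)$ with finite $F$ for which there are $\mu_x,\mu_y>0$ such that, everywhere,
\begin{align}
H_{x,x}&\succcurlyeq\mu_x I,\label{eq:sc}\\
\abs{\nabla_y f(x,y)}^2&\ge 2\mu_y\,(F(x)-f(x,y)),\label{eq:pl}\\
\norm{H_{x,y}}&\le\sigma\sqrt{\mu_x\mu_y}.\label{eq:int}
\end{align}
Strong concavity in $y$ implies the PL inequality \eqref{eq:pl}. The test function $\abs{x}^2/2+b\,x^{\mathrm T}y-\abs{y}^2/2$ of \cite{akimoto} belongs to $\mathcal F(\sigma)$ with $\sigma=\bar\sigma=\abs{b}$.

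\paragraph{Suboptimality Error}
The function $F$ is strongly convex. We denote its minimum by $F^*$ and call $F(x)-F^*$ the \emph{error} of $x$. It is at most the suboptimality error $G(x,y)=F(x)-\min_{x'}f(x',y)$, which vanishes exactly at saddle points. A point \emph{halves the error} if its error is at most half that of the origin. We use the same words for a minimization problem, with its objective in place of $F$.

\section{Algorithm}

\paragraph{Approximate Minimization Oracle}
An oracle of accuracy $\epsilon\in[0,1)$ maps a function $h$ and a point $z$ to a point $M(h,z)$ with
\begin{equation}\label{eq:oracle}
h(M(h,z))-\min h\le\epsilon\,(h(z)-\min h).
\end{equation}
Accuracy is measured in distance in \cite{akimoto}. We use values because maximizers of a PL function need not be unique. The exact oracles ($\epsilon=0$) are written $\hat x(y)$ and $\hat y(x)$.

\paragraph{Oracle-based Saddle Point Optimization}
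Averaging in $y$ need not help without concavity. We therefore alternate, and apply the learning rate only to $x$:
\begin{equation}\label{eq:algo}
\begin{split}
x_{t+1}&=(1-\eta)x_t+\eta\,M(f(\cdot,y_t),x_t),\\
y_{t+1}&=M(-f(x_{t+1},\cdot),y_t).
\end{split}
\end{equation}

\paragraph{General Oracle Algorithm}
An algorithm with \emph{budget} $(T,P)$ works for at most $T$ rounds. In each round it sends at most $P$ points to the oracles, and at the end it outputs a point. Queries and output are arbitrary measurable functions of the earlier answers and of a random seed. Memory and computation are unrestricted. The oracle answers are the only information that the algorithm receives about the objective.

\section{Convergence Analysis}

All proofs are in Appendix~\ref{apdx}.

\subsection{Global Linear Convergence}

The upper bound follows the usual pattern for PL problems \cite{nouiehed,yang}.

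\begin{theorem}\label{thm:upper}
Let $\sigma\ge1$ and $f\in\mathcal F(\sigma)$. Run \eqref{eq:algo} from any point, with oracles of accuracy $1/8$ and $\eta=1/(1+6\sigma^2)$. Then
\[
V_t=F(x_t)-F^*+4\,(F(x_t)-f(x_t,y_t))
\]
satisfies $V_{t+1}\le(1-7\eta/8)V_t$ and $G(x_t,y_t)\le V_t/\eta$. In particular, $f$ has a saddle point. If $x_0=0$ and $y_0=\hat y(0)$, the error is halved within $\lceil6\sigma^2\rceil$ iterations.
\end{theorem}

\subsection{Lower Bound}

Fix $\alpha\in(0,1)$ and $a\ge1$. In the next three theorems, $C_*$ is a sufficiently large constant that depends only on $\alpha$ and $a$.

\begin{theorem}\label{thm:lower}
For every $\sigma\ge C_*$ there are dimensions $m\le C_*\log^2\sigma$ and $n=2m+1$ with the following property. For every randomized algorithm with budget $(\sigma^{2-\alpha},\sigma^a)$ and access to $\hat x$ and $\hat y$, there is $f\in\mathcal F(\sigma)$ on which the output halves the error with probability at most $1/\sigma$.

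The function $f$ is $\mathcal C^\infty$, each $f(x,\cdot)$ has exactly one stationary point, and $H_{x,x}\preccurlyeq(\log\sigma)^{C_*}\mu_xI$. The bound persists if every answer includes all derivatives of $\hat x$ or $\hat y$ at the query.
\end{theorem}

\subsection{Weak Oracles and Cooperating Players}

An oracle of accuracy $1-\delta$ halves the error if it is called $\lceil1/\delta\rceil$ times in succession. This exponent is also optimal. The statement concerns minimization, so it applies even to strongly convex--concave functions without interaction.

\begin{theorem}\label{thm:weak}
For every $\delta\in(0,1/C_*]$ there is $m\le C_*\log^2(1/\delta)$ with the following property. For every randomized algorithm with budget $(\delta^{-1+\alpha},\delta^{-a})$, there are a smooth strongly convex $\phi:\R^m\to\R$ and a deterministic oracle $M(\phi,\cdot)$ of accuracy $1-\delta$ on which the output halves the error with probability at most $\delta$.
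\end{theorem}

Now let both players minimize the same $f$, where $\mu I\preccurlyeq\nabla^2f\preccurlyeq\kappa\mu I$. After an exact step in $y$, an exact step in $x$ decreases $f$ by at least $\abs{\nabla f}^2/(2\kappa\mu)\ge(f-\min f)/\kappa$. Alternating minimization therefore halves the error in $O(\kappa)$ calls.

\begin{theorem}\label{thm:am}
For every $\kappa\ge C_*$ there is $m\le C_*\log^2\kappa$ with the following property. Consider any randomized algorithm with budget $(\kappa^{1-\alpha},\kappa^a)$ and access to the exact minimizers of $f(\cdot,y)$ and $f(x,\cdot)$. There is $f\in\mathcal C^\infty(\R^m\times\R^m,\R)$, with $\mu I\preccurlyeq\nabla^2f\preccurlyeq\kappa\mu I$ for some $\mu>0$, on which its output $(x,y)$ halves the error with probability at most $1/\kappa$.
\end{theorem}

\subsection{Discussion}\label{sec:disc}

Theorem~\ref{thm:lower} limits linear rates. Suppose that an algorithm with at most $\sigma^a$ queries per round guarantees, throughout $\mathcal F(\sigma)$, an expected error of at most $c\,\gamma^t(F(0)-F^*)$ after $t$ rounds. At $t=\lfloor\sigma^{2-\alpha}\rfloor$ we must have $c\gamma^t\ge1/4$, so $\log(1/\gamma)\le\log(4c)/t$. Even a polynomially large prefactor $c$ leaves the exponent unchanged. In terms of the dimension, the number of rounds is $2^{\Omega(\sqrt m)}$. Hence no oracle algorithm has cost polynomial in $m$, $n$ and $\log\sigma$.

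The missing information is the gradient of $F$. By \eqref{eq:pl} and \eqref{eq:int},
\[
F(x')\le f(x',\hat y(x))+\sigma^2\mu_x\abs{x'-x}^2/2 .
\]
On the hard instances, $F$ therefore has gradient $\nabla_xf(x,\hat y(x))$ and condition number $O(\sigma^2)$. Given values and gradients, the center of gravity method \cite{ny} halves the error in $O(m\log\sigma)=O(\log^3\sigma)$ steps. If $H_{x,x}$ were a known constant matrix, the oracles alone would supply the gradient, as $H_{x,x}(x-\hat x(\hat y(x)))$. A polylogarithmic variation of $H_{x,x}$ is enough to close this route.

Two restrictions should be noted. The functions in Theorem~\ref{thm:lower} are not claimed to be concave in $y$, so the theorem says nothing about that subclass. Also, the outer algorithm may not evaluate or compare values of $f$, or modify the subproblems. The theorem thus covers the global oracles of \cite[Theorem~1]{akimoto}, but not the value-based adaptation of $\eta$ or the oracles with a finite radius in that paper.

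\section{Hard Instances}\label{sec:hard}

\subsection{A Hidden Counter}

All three lower bounds use a convex function $\phi$ and a smooth descent field $g$. The variable has $k$ blocks, which behave like the digits of a counter in base $b$. Advancing a digit requires a new random direction. The field shows this direction only when the next finer block has reached its target, and advancing the digit moves that target.

\paragraph{Constants}
Fix a smooth even $\beta:\R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. For $R>0$ put $\rho(z)=\beta(\abs z/R)z$, so that $\abs{\rho(z)}\le\min(\abs z,2R)$. There is a constant $C_1\ge1$, independent of $R$ and of the dimension, such that $\norm{D\rho}\le C_1$, $\norm{D^2\rho}\le C_1/R$, and the first two derivatives of $z\mapsto\beta(8\abs z)$ have norm at most $C_1$. For integers $b\ge4$, $k\ge1$ and $d>b$, set
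\begin{gather*}
R=10C_1\sqrt b,\qquad H=(C_1+2)\sqrt b,\qquad\tau=2^{-13}/b,\\
C_0=2^{13}C_1^4,\qquad W_\ell=(C_0b)^{1-\ell}.
\end{gather*}
Write $x=(x_1,\dots,x_k)\in(\R^d)^k$ and $u_\ell=x_\ell/W_\ell$. This defines a diagonal matrix $\Lambda_0$ with $u=\Lambda_0x$.

\paragraph{Tree}
Take the complete $b$-ary tree of depth $k$. Its root is $\emptyset$, the depth of a node $w$ is $\abs w$, and its children are $w1,\dots,wb$, from eldest to youngest. For each internal node $w$, independently, draw a uniformly random orthonormal frame $e_{w1},\dots,e_{wb}$ in $\R^d$. Define the target and the waypoints
\[
c_w=\sum_{j\le b}e_{wj},\qquad p_{wj}=\sum_{i<j}e_{wi}.
\]
For a node $v\ne\emptyset$ of depth $\ell$, define the overlap and the gate
\[
t_v=\inner{e_v}{\rho(u_\ell)},\qquad\gamma_v=\beta(8\abs{u_\ell-p_v}).
\]
Put $\Gamma_\emptyset=1$ and $\Gamma_{wj}=\Gamma_w\gamma_{wj}$.

\paragraph{Objective}
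Let
\begin{equation}\label{eq:phi}
\phi_0(x)=\sum_{\ell=1}^kW_\ell\Big(\frac{\abs{u_\ell}^2}2-\sum_{\abs w=\ell-1}\Gamma_w\inner{c_w}{\rho(u_\ell)}\Big).
\end{equation}

\paragraph{Descent Field}
Let $\chi_v=\gamma_v$ if $v$ is a leaf, and $\chi_v=\beta(8\abs{u_{\abs v+1}-c_v})$ otherwise. Define release weights and residuals by
\begin{align*}
\lambda_{wj}&=1-(1-\chi_{wj})\prod_{i\ge j}\beta(t_{wi}/\tau),\\
r_\ell&=u_\ell-\sum_{\abs w=\ell-1}\Gamma_w\sum_{j\le b}\lambda_{wj}e_{wj}.
\end{align*}
Block $\ell$ of the field $g_0$ is $\vartheta(\abs{r_\ell})\,r_\ell/\abs{r_\ell}$, where
\[
\vartheta(z)=\tfrac1{128}\big(1-\beta(32z)\big)+\big(1-\beta(\tfrac z{2H})\big)(z-2H).
\]
The field is smooth because $\vartheta$ vanishes on $[0,1/32]$. Let $Z_0$ be the closed set of points with $\abs{u_1-c_\emptyset}\le1/8$. Finally, for a scale $s\ge1$, put
\[
\phi(x)=\frac{128}s\phi_0(sx),\quad g(x)=128\,g_0(sx),\quad h=\nabla\phi-g,
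\]
together with $\Lambda=128s\Lambda_0$ and $Z=Z_0/s$. Then $sI\preccurlyeq\Lambda\preccurlyeq LI$ with $L=128s(C_0b)^{k-1}$.

\subsection{Properties}

\begin{proposition}\label{prop:core}
There is $B\in[1,C(bk)^C]$, independent of $d$, $s$ and the frames, such that the following hold for all $x$ and $z$.
\begin{enumerate}
\item[(P1)] $\frac12\Lambda\preccurlyeq\nabla^2\phi(x)\preccurlyeq\frac32\Lambda$.
\item[(P2)] The vectors $\nabla\phi(x)-\Lambda x$, $g(x)-\Lambda x$ and $h(x)$ have norm at most $B$. Moreover, $\abs{Dg(x)z}\le B\abs{\Lambda z}$ and $\abs{D^2g(x)[z,z]}\le B\abs{\Lambda z}^2$.
\item[(P3)] $\inner{g(x)}{h(x)}\ge\abs{g(x)}\ge1$ if $x\notin Z$.
\end{enumerate}
Furthermore, let $P\ge1$, $\zeta\in(0,1/2]$ and $d=\lceil Cb^3\log(b^kP/\zeta)\rceil$ with $C$ large enough.
\begin{enumerate}
\item[(P4)] Let an algorithm with budget $(b^k/4,P)$ query $g$ and all its derivatives. With probability at least $1-\zeta$ over the frames and the seed, no query lies in $Z$ and the output does not halve the error of $\phi$.
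\end{enumerate}
\end{proposition}

The number of rounds is $b^k/4$, while the condition number is of order $(C_0b)^{k-1}$. The constant $C_0$ does not depend on $b$, so the two exponents agree as $b$ grows.

\section{Summary and Final Remarks}

On strongly convex--PL functions, halving the error with minimization oracles alone takes $\sigma^{2-o(1)}$ rounds in the worst case, and a plain learning rate update attains this exponent. Randomization, polynomially large populations and squared logarithmic dimension do not change it. A method with a better worst-case exponent must obtain other information, such as values of $f$.

Three questions remain open. (I)~We do not know the complexity in fixed dimension, or whether dimension $O(\log\sigma)$ suffices for the lower bound. (II)~Our bounds lose a factor $\sigma^\alpha$ and concern one halving of the error. We have not shown that the cost multiplies over repeated halvings. (III)~It would be useful to know how accurate the values of $f$ must be for an outer algorithm to escape the lower bound.

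\appendix
\section{Proofs}\label{apdx}

\subsection{Proof of Theorem~\ref{thm:upper}}

Rescale $x$ and $y$ so that $\mu_x=\mu_y=1$, and let $e(x,y)=F(x)-f(x,y)$. We use the standard consequence of the PL inequality \cite{karimi} that $f(x,\cdot)$ has a maximizer within distance $\sqrt{2e(x,y)}$ of $y$. Indeed, along the gradient ascent flow, \eqref{eq:pl} gives $\dot e\le-2e$ and $(\sqrt{2e})^{\textstyle\cdot}\le-\abs{\dot y}$.

Write $x=x_t$, $y=y_t$, $x'=x_{t+1}$, $e=e(x,y)$, $e'=e(x',y)$ and $d=\abs{M(f(\cdot,y),x)-x}$. Let $y'$ maximize $f(x',\cdot)$, with $\abs{y'-y}\le\sqrt{2e'}$. By \eqref{eq:int},
\[
e'\le f(x,y')-f(x,y)+\sigma\eta d\sqrt{2e'}\le e+\sigma^2\eta^2d^2+e'/2 .
\]
Hence $e'\le2e+2\sigma^2\eta^2d^2$.

Let $\gamma=1-7\eta/8\ge7/8$, and note that $\eta(1-\eta)/2=3\sigma^2\eta^2$. Strong convexity, \eqref{eq:oracle} and $\min f(\cdot,y)\le F^*$ give
\[
f(x',y)-F^*\le\gamma\,(F(x)-F^*-e)-3\sigma^2\eta^2d^2 .
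\]
Since $e(x',y_{t+1})\le e'/8$,
\begin{align*}
V_{t+1}&\le f(x',y)-F^*+\tfrac32e'\\
&\le\gamma(F(x)-F^*)+(3-\gamma)e\le\gamma V_t .
\end{align*}

Repeat the computation with the exact minimizer of $f(\cdot,y)$ in place of the oracle answer. It gives $F^*\le F(x)-\eta G(x,y)+(1+\eta)e$, so $\eta G(x,y)\le V_t$. If $x$ minimizes $F$ and $y=\hat y(x)$, this shows $G(x,y)=0$. Finally, $\gamma^t\le1/2$ for $t\ge6\sigma^2$. \qed

\subsection{Proof of Proposition~\ref{prop:core}}

We work with $\phi_0$ and $g_0$. The rescaling at the end of the construction then gives the stated form. Put $\theta=2^{-7}$ and $a_\ell=\nabla_{x_\ell}\phi_0=W_\ell^{-1}\nabla_{u_\ell}\phi_0$.

\paragraph{Curvature}
Waypoints of siblings are at distance at least $1$, and each gate is supported in a ball of radius $1/4$. Near any point there is therefore a single root-to-leaf path $w_0,w_1,\dots,w_k$ off which all $\Gamma_w$ vanish. Locally, $\phi_0=\frac12\norm x_{\Lambda_0}^2-\Pi$ with
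\[
\Pi=\sum_\ell W_\ell\,\gamma_{w_1}\cdots\gamma_{w_{\ell-1}}\psi_\ell,\qquad\psi_\ell=\inner{c_{w_{\ell-1}}}{\rho(u_\ell)}.
\]
Here $\gamma_{w_i}$ and $\psi_i$ depend only on $u_i$. We have $\abs{\psi_\ell}\le20C_1b$, $\abs{\nabla\psi_\ell}\le C_1\sqrt b$ and $\norm{\nabla^2\psi_\ell}\le1/10$. Consequently
\begin{equation}\label{eq:tail}
C_1\sum_{j>\ell}W_j\abs{\psi_j}\le\frac{40C_1^2}{C_0}W_\ell\le\theta W_\ell .
\end{equation}
In the variables $u$, the $j$th diagonal block of $\nabla^2\Pi$ has norm at most $(1/10+\theta)W_j$. For $i<j$, the $(i,j)$ block has norm at most $2C_1^2\sqrt b\,W_j$. Divide the $(i,j)$ block by $\sqrt{W_iW_j}$. The resulting symmetric matrix of block norms has row sums at most
\[
1/10+\theta+8C_1^2/\sqrt{C_0}\le1/2 .
\]
Thus $\abs{D^2\Pi[z,z]}\le\frac12\sum_jW_j\abs{z_j}^2$, which is (P1).

\paragraph{Sizes}
With $w=w_{\ell-1}$, inequality \eqref{eq:tail} gives
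\begin{equation}\label{eq:grad}
\abs{a_\ell-u_\ell+\Gamma_wD\rho(u_\ell)^{\mathrm T}c_w}\le\theta .
\end{equation}
Also $\abs{r_\ell-u_\ell}\le\sqrt b$, so $\abs{a_\ell-r_\ell}\le H$. Since $0\le z-\vartheta(z)\le4H$ for $z\ge0$, the three norm bounds in (P2) follow.

Locally, $r_\ell-u_\ell$ is a sum of $b$ terms. Each coefficient is built from at most $k+b+1$ factors with values in $[0,1]$, whose first two derivatives in $u$ are bounded by $Cb^C$. The map $r\mapsto\vartheta(\abs r)r/\abs r$ has first and second derivatives bounded by $C$. This proves the derivative bounds in (P2).

\paragraph{Descent}
Let $z=\abs{r_\ell}\ge1/32$. We claim that
\begin{equation}\label{eq:margin}
\inner{a_\ell}{r_\ell}/z-\vartheta(z)\ge1/128 .
\end{equation}
If $z>2H$, the left side is at least $(z-H)-(1/128+z-2H)$, which suffices.

If $z\le2H$, then $\abs{u_\ell}<R$, so $\rho$ is the identity near $u_\ell$. By \eqref{eq:grad}, $a_\ell-r_\ell$ is within $\theta$ of $-\Gamma_w\sum_j(1-\lambda_{wj})e_{wj}$. Whenever $\lambda_{wj}<1$ we have $\abs{t_{wj}}<2\tau$, and hence
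\[
\inner{e_{wj}}{r_\ell}=t_{wj}-\Gamma_w\lambda_{wj}<2\tau .
\]
Therefore $\inner{a_\ell}{r_\ell}\ge z^2-2b\tau-\theta z\ge z^2/2$. Since $\vartheta(z)\le1/128$ in this range, \eqref{eq:margin} follows.

Multiply \eqref{eq:margin} by $\vartheta(z)$ and sum over the blocks. Blocks with $z<1/32$ contribute zero. We obtain $\inner{g_0}{\nabla\phi_0-g_0}\ge\abs{g_0}/128$.

\paragraph{Some Block Is Active}
For (P3), it remains to show that $\abs{g_0}\ge1/128$ outside $Z_0$. Suppose that $\abs{g_0}<1/128$, so that $\abs{r_\ell}<1/16$ for all $\ell$. We prove by induction from the bottom of the tree that every internal node $w$ with $\Gamma_w=1$ satisfies $\abs{u_{\abs w+1}-c_w}\le1/8$. For the root this says that $x\in Z_0$.

Let $\ell=\abs w+1$ and $I=\{j:\lambda_{wj}=1\}$. We have $\abs{u_\ell}<R$ and $r_\ell=u_\ell-\sum_j\lambda_{wj}e_{wj}$. If $j\in I$, then $t_{wj}\ge15/16$, which forces $\lambda_{wi}=1$ for all $i\le j$. Hence $I=\{1,\dots,j_0\}$ for some $j_0\ge0$. If $j\notin I$, then $\abs{t_{wj}}<2\tau$. It follows that
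\[
\Big|u_\ell-\sum_{j\in I}e_{wj}\Big|\le\abs{r_\ell}+2\tau\sqrt b\le1/8 .
\]
If $j_0=b$, we are done. Otherwise the child $v=w(j_0+1)$ has $\gamma_v=\Gamma_v=1$. Then $\chi_v=1$, by definition if $v$ is a leaf and by induction if it is not. This gives $\lambda_v=1$, a contradiction.

\paragraph{One Direction per Round}
List the non-root nodes as $v_1,\dots,v_N$ in post-order, so that each node comes after its descendants and its elder siblings. Then $b^k\le N\le2b^k$. Fix $n\le N$ and call $v_i$ \emph{late} if $i\ge n$. We claim that on the open set
\[
U_n=\{x:\abs{t_v}<\tau\text{ for all late }v\}
\]
the field $g_0$ equals a smooth field $g^{(n)}$ that is determined by $e_{v_1},\dots,e_{v_n}$. On $U_n$ the following hold.
\begin{enumerate}
\item If $v$ has a late elder sibling $v'$, then $\gamma_v=0$, since $\gamma_v>0$ would imply $t_{v'}\ge3/4$. If it has none, $p_v$ involves no late vector.
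\item If an internal node $v$ has a late child, then $\chi_v=0$ for the same reason. If it has none, $c_v$ involves no late vector.
\item If $v$ is late, then $\beta(t_v/\tau)=1$.
\end{enumerate}
After these constants are substituted, no coefficient $\Gamma_w\lambda_{wj}$ involves a late vector.

It remains to check that the coefficient of $e_v$ vanishes for $v=v_i$ with $i>n$. This node and its younger siblings are late, so $\lambda_v=\chi_v$. The preceding node $v_{i-1}$ is also late. If $v$ is internal, $v_{i-1}$ is its last child, and $\chi_v=0$ by (2). If $v$ is a leaf, its coefficient is $\Gamma_v$. In that case $v_{i-1}$ is an elder sibling of $v$ or of an ancestor of $v$, and $\Gamma_v=0$ by (1). The claim follows.

\paragraph{Random Frames}
Let $T=\lfloor b^k/4\rfloor$, and regard the output as a query in round $T+1$. Consider a modified run in which round $n$ is answered by $g^{(n)}$. The queries of round $n$ then depend only on the seed and on $e_{v_1},\dots,e_{v_{n-1}}$. Given these, each late vector is uniform on the unit sphere of a subspace of dimension at least $d-b$.

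A uniform unit vector $e\in\R^D$ satisfies $\Pr[\inner ez\ge\varepsilon\abs z]\le e^{-D\varepsilon^2/2}$ for $z\ne0$ \cite[Lemma~2.2]{ball}. Since $\abs\rho\le2R$, the probability that some query of some round $n$ lies outside $U_n$ is at most
\[
2N(T+1)P\exp\Big(-\frac{(d-b)\tau^2}{8R^2}\Big)\le\zeta ,
\]
by the choice of $d$. Off this event, induction on $n$ shows that the modified run is the true run. This includes the derivatives, because $U_n$ is open.

The last child of the root is late in every round, and its overlap is at least $7/8$ on $Z_0$. So no query lies in $Z_0$. The $j$th child of the root has index at least $jb^{k-1}$, so it is late in round $T+1$ if $j>b/4$. The output therefore satisfies
\[
\inner{c_\emptyset}{\rho(u_1)}\le\sqrt{b/4}\,\abs{u_1}+b\tau .
\]
By \eqref{eq:phi} and \eqref{eq:tail}, its value is at least $-b/8-b\tau-\theta>-b/4$. On the other hand, $\phi_0(0)=0$, and $\phi_0=-b/2$ at $u=(c_\emptyset,0,\dots,0)$. The output does not halve the error, which proves (P4). \qed

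\subsection{Choice of Parameters}\label{sec:par}

In each of the remaining proofs, we build an instance whose difficulty parameter ($\sigma^2$, $1/\delta$ or $\kappa$) is at most $\Xi_k=C(bk)^C(C_0b)^k$. Its oracles can be simulated by one query to $g$ as long as that query is outside $Z$. The following choice then completes the proof.

Let $\Xi$ be the prescribed value of the parameter. Fix $b\ge4$ with $b\ge(C_0b)^{1-\alpha/4}$, and take the largest $k$ with $\Xi_k\le\Xi$. For large $\Xi$ we have $k=\Theta(\log\Xi)$, and $\Xi<\Xi_{k+1}$ gives $b^k/4\ge\Xi^{1-\alpha/2}$. With $P=\Xi^a$ and $\zeta=1/\Xi$, the dimension is $m=kd=O(\log^2\Xi)$.

By (P4), with probability at least $1-\zeta$ the simulation is faithful and the error is not halved. By averaging, the same holds over the seed alone for some fixed choice of frames.

We also fix a smooth convex $\Psi:\R\to\R$ with $\Psi(z)=0$ for $z\le-1$ and $\Psi(z)=z$ for $z\ge1$. It satisfies $0\le\Psi'\le1$, $\max(z,0)\le\Psi(z)\le\max(z,0)+1$, and $0\le\Psi(z)-z\Psi'(z)\le1$.

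\subsection{Proof of Theorem~\ref{thm:lower}}

The maximizer will choose a strongly convex minorant of $\phi$. The minorant that touches $\phi$ at $\xi$ is bent so that its minimizer is $\xi-g(\xi)$. An extra variable $t$ lets the maximizer remove the bend, which prevents spurious stationary points. Subscripts of $K$ and $J$ denote partial derivatives.

\begin{lemma}\label{lem:kernel}
There are $A=CB^2\ge1$ and a smooth function $K(\Delta,h,t)$ on $\R^m\times\R^m\times\R$ such that, for $\abs h\le B$:
\begin{enumerate}
\item[(K1)] $K$ and $K_\Delta$ vanish at $\Delta=0$, $\frac12I\preccurlyeq K_{\Delta\Delta}\preccurlyeq AI$, and $\norm{K_{\Delta h}},\abs{K_{\Delta t}}\le A$;
\item[(K2)] $\abs{K_h}\le AK_t$ and $\abs{tK_t}\le A\abs\Delta^2$;
\item[(K3)] $K_\Delta(-g,h,0)=-g-h$ whenever $\inner gh\ge\abs g\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega=\sqrt{1+\abs\Delta^2}$, $z=-(8\inner h\Delta+4)/\omega$ and $J=\omega\Psi(z)/8\ge0$. Then $J_h=-\Psi'\Delta$ and
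\begin{align*}
J_\Delta&=-\Psi'h+\tfrac18(\Psi-z\Psi')\nabla\omega,\\
J_{\Delta\Delta}&=\frac{\Psi''}{8\omega}(8h+z\nabla\omega)^{\otimes2}+\tfrac18(\Psi-z\Psi')\nabla^2\omega,\\
J_{\Delta h}&=-\Psi'I+\frac{\Psi''}\omega(8h+z\nabla\omega)\Delta^{\mathrm T}.
\end{align*}
So $J$ is convex in $\Delta$. The last three derivatives are bounded by $CB^2$, since $\Psi''=0$ for $\abs z\ge1$. If $\abs\Delta\le1/(4B)$, then $z<-1$ and $J=0$. For larger $\Delta$ we have $\omega\le5B\abs\Delta$ and $\omega-1\ge\abs\Delta/(9B)$. Thus, in all cases,
\begin{equation}\label{eq:dom}
J+\abs{J_h}\le27B^2(\omega-1).
\end{equation}
Define
\begin{align*}
K&=\abs\Delta^2/2+\beta(t)J+\nu(t)(\omega-1),\\
\nu(t)&=\tfrac14\arctan t+27B^2(1-\beta(t))\mathbf 1_{t>0}.
\end{align*}
Since $\nu>-1/2$ and $0\preccurlyeq\nabla^2\omega\preccurlyeq I$, (K1) holds.

We have $\beta'\ge0$ for $t<0$ and $\beta'\le0$ for $t>0$. With \eqref{eq:dom}, this gives
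\[
K_t\ge\frac{\omega-1}{4(1+t^2)} .
\]
The derivative $K_h=\beta(t)J_h$ vanishes for $\abs t\ge2$, so \eqref{eq:dom} yields the first part of (K2). The second part follows from $\omega-1\le\abs\Delta^2/2$ and the boundedness of $t\nu'(t)/B^2$ and $t\beta'(t)$.

In (K3), $z\ge4\abs g/(\sqrt2\abs g)>1$ at $\Delta=-g$. Hence $J_\Delta=-h$ there, and $\nu(0)=0$.
\end{proof}

Take $s=144A^2$ and $S=3AB\sqrt L$. By (P1) and (P2),
\begin{equation}\label{eq:dh}
A\,\norm{Dh\,\Lambda^{-1/2}}\le S .
\end{equation}
For $\xi,q\in\R^m$, $t\in\R$ and $\Delta=x-\xi$, define
\begin{multline*}
\tilde f(x;\xi,q,t)=\phi(\xi)+\inner{\nabla\phi(\xi)+q}\Delta\\
+K(\Delta,h(\xi),t)-\frac{\abs q^2}2-\frac{t^2}{2S^2}.
\end{multline*}
Put $D=\norm\Delta_\Lambda$ and $E=D^2+\abs q^2+t^2/S^2$. Note that $\abs\Delta\le D/(12A)$.

\paragraph{The Worst Case}
By (P1), the difference $\phi(x)-\phi(\xi)-\inner{\nabla\phi(\xi)}\Delta$ lies in $[D^2/4,3D^2/4]$. Also $0\le K\le A\abs\Delta^2/2$ and $\abs{\inner q\Delta}\le\abs\Delta^2+\abs q^2/4$. Hence
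\begin{equation}\label{eq:sandwich}
E/8\le\phi(x)-\tilde f\le E .
\end{equation}
The maximum of $\tilde f(x;\cdot)$ is therefore $\phi(x)$, attained only at $(x,0,0)$.

\paragraph{The PL Inequality}
Let $N_\xi=\abs{\Lambda^{-1/2}\nabla_\xi\tilde f}$, $N_q=\abs{\nabla_q\tilde f}$ and $N_t=S\abs{\partial_t\tilde f}$. The derivatives are
\begin{gather*}
\nabla_q\tilde f=\Delta-q,\qquad S\,\partial_t\tilde f=SK_t-t/S,\\
\nabla_\xi\tilde f=\nabla^2\phi(\xi)\Delta-q-K_\Delta+Dh(\xi)^{\mathrm T}K_h .
\end{gather*}
The first gives $\abs q\le\abs\Delta+N_q$. Multiplying the second by $t/S$ and using (K2) gives $t^2/S^2\le A\abs\Delta^2+N_t\abs t/S$. Therefore
\[
\abs t/S\le\sqrt A\abs\Delta+N_t,\qquad SK_t\le\sqrt A\abs\Delta+2N_t .
\]
By \eqref{eq:dh} and (K2), $\abs{\Lambda^{-1/2}Dh^{\mathrm T}K_h}\le SK_t$. By (P1), $\abs{\Lambda^{-1/2}\nabla^2\phi\,\Delta}\ge D/2$. The third derivative thus gives
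\[
D/2\le N_\xi+N_q+2N_t+3A\abs\Delta .
\]
The last term is at most $D/4$. Combining these bounds with \eqref{eq:sandwich},
\begin{equation}\label{eq:plold}
\phi(x)-\tilde f\le C\,(N_\xi^2+N_q^2+N_t^2).
\end{equation}

\paragraph{Change of Variables}
Let $p=p(\xi,q,t)$ be the minimizer of $\tilde f$ in $x$. It is characterized by
\begin{equation}\label{eq:p}
q=-\nabla\phi(\xi)-K_\Delta(p-\xi,h(\xi),t).
\end{equation}
By (K1) and the implicit function theorem, the map
\[
(\xi,q,t)\mapsto y=(\Lambda^{1/2}\xi,\ p/S,\ t/S)
\]
is a diffeomorphism of $\R^{2m+1}$. Define $f(x,y)=\tilde f(x;\xi,q,t)$. Then $F=\phi$ and $\frac12I\preccurlyeq H_{x,x}\preccurlyeq AI$, so we take $\mu_x=1/2$.

Differentiating \eqref{eq:p} and using (K1) and \eqref{eq:dh} gives
\[
\abs{dp}/S\le2\abs{dq}+6\norm{d\xi}_\Lambda+2A\abs{dt}/S .
\]
The diffeomorphism is thus $CA$-Lipschitz for the norm whose square is $\norm{d\xi}_\Lambda^2+\abs{dq}^2+dt^2/S^2$. The sum in \eqref{eq:plold} is the squared dual norm of the gradient for this norm. By the chain rule, \eqref{eq:pl} holds with $\mu_y=1/(CA^2)$. In particular, the unique maximizer is the only stationary point of $f(x,\cdot)$.

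By \eqref{eq:p},
\[
\nabla_xf=K_\Delta(x-\xi,h(\xi),t)-K_\Delta(p-\xi,h(\xi),t).
\]
Consequently,
\begin{align*}
\abs{H_{x,y}\,dy}&\le2A\abs{d\xi}+2S\norm{d\xi}_\Lambda+A\abs{dp}+2A\abs{dt}\\
&\le CAS\abs{dy}.
\end{align*}
So $f\in\mathcal F(\sigma)$ whenever $\sigma^2\ge CA^4S^2$, and this quantity is at most $C(bk)^C(C_0b)^k$.

\paragraph{The Oracles}
The minimizer is $\hat x(y)=p$, a known linear function of $y$. For $x\notin Z$, (P3) and (K3) show that $p=x-g(x)$ solves \eqref{eq:p} at $(\xi,q,t)=(x,0,0)$. Hence
\[
\hat y(x)=\big(\Lambda^{1/2}x,\ (x-g(x))/S,\ 0\big)\qquad(x\notin Z).
\]
Since $Z$ is closed, both oracles and all their derivatives can be simulated from $g$ and its derivatives outside $Z$. Section~\ref{sec:par} with $\Xi=\sigma^2$ completes the proof. The bound on $H_{x,x}$ follows from $A\le C(bk)^C$. \qed

\subsection{Proof of Theorem~\ref{thm:weak}}

Take $s=1$. On $Z$, let the oracle return the minimizer of $\phi$. Elsewhere, let $M(\phi,x)=x-2g(x)/(3L)$. By (P3), $\inner{\nabla\phi}g\ge\abs g^2$. With (P1), this step decreases $\phi$ by at least $\abs g^2/(3L)$. Moreover, (P1)--(P3) give
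\[
\phi(x)-\min\phi\le\abs{\nabla\phi(x)}^2\le(1+B)^2\abs{g(x)}^2 .
\]
The oracle thus has accuracy $1-\delta$ whenever $1/\delta\ge3L(1+B)^2$. Apply Section~\ref{sec:par} with $\Xi=1/\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:am}}

Take $s=1$, and write $\phi(x)=\frac12\norm x_\Lambda^2+\varphi(x)$ and $g(x)=\Lambda x+\pi(x)$. Then $h=\nabla\varphi-\pi$, both $\abs{\nabla\varphi}$ and $\abs\pi$ are at most $B$, and $-\frac12\Lambda\preccurlyeq\nabla^2\varphi\preccurlyeq\frac12\Lambda$. In this proof, $\rho$ is the cutoff on $\R^m$ with radius $R=10C_1B$.

Let $\Theta=C_2B^2L$ for a large absolute constant $C_2$. Put $\Delta=\Theta(x-y)$ and $\Omega(\Delta)=8B\,\Psi(\abs\Delta-2)$. The function $\Omega$ is smooth, convex and $8B$-Lipschitz, and its Hessian has norm at most $CB$. Define
\begin{align*}
f_0&=\tfrac12\norm x_\Lambda^2+\tfrac\Theta2\abs{x-y}^2,\qquad f_1=f_0+\varphi(x),\\
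f_2&=f_0+\varphi(y)+\big(\inner{\pi(y)}{\rho(\Delta)}+\Omega(\Delta)-\tfrac12\big)/\Theta,\\
f&=f_1+\Psi\big(8\Theta(f_2-f_1)\big)/(8\Theta).
\end{align*}
Thus $f\ge\max(f_1,f_2)$, with equality where $\Theta\abs{f_2-f_1}\ge1/8$.

\paragraph{Conditioning}
Fix a direction $(dx,dy)$, and put $z=dx-dy$ and $E=\norm{dy}_\Lambda^2+\Theta\abs z^2$. Then $E\ge(\abs{dx}^2+\abs{dy}^2)/3$. By (P2), the second derivative of $\inner{\pi(y)}{\rho(\Delta)}/\Theta$ in this direction has absolute value at most
\[
\frac{2RBL}\Theta\norm{dy}_\Lambda^2+4BC_1\sqrt L\,\norm{dy}_\Lambda\abs z+\frac\Theta{10}\abs z^2\le\frac E5 .
\]
Also $\norm{dx}_\Lambda^2\ge\frac9{10}\norm{dy}_\Lambda^2-9L\abs z^2$. The second derivatives of $f_1$ and $f_2$ therefore lie between $E/10$ and $CBE$. Next,
\[
\nabla^2f=(1-\Psi')\nabla^2f_1+\Psi'\nabla^2f_2+8\Theta\Psi''(\nabla f_2-\nabla f_1)^{\otimes2},
\]
and $\abs{\nabla f_2-\nabla f_1}\le CB$. Hence $f$ is strongly convex with condition number at most $CB^2\Theta=CB^4L$.

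\paragraph{The Oracles}
We have $f\ge f_1\ge\phi(x)$. Equality holds at $y=x$, where $\Theta(f_2-f_1)=-1/2$. So $f(x,\cdot)$ is minimized at $y=x$, and a pair $(x,y)$ halves the error of $f$ only if $x$ halves the error of $\phi$.

Now let $y\notin Z$, and let $x$ minimize $f_2(\cdot,y)$. This point depends only on $y$ and $g(y)$. We show that
\[
Y:=\Theta(f_2-f_1)\ge1/8
\]
at $(x,y)$. Since $f\ge f_2$ everywhere, it follows that $x$ also minimizes $f(\cdot,y)$.

If $\abs\Delta\ge4$, then $\Omega\ge4B\abs\Delta$, and $Y\ge2B\abs\Delta-1/2>1$.

If $\abs\Delta<4$, then $\rho$ is the identity near $\Delta$. Write $g=g(y)$, $h=h(y)$ and $\varepsilon=BL/\Theta\le1/C_2$. Taylor's theorem gives $Y\ge-\inner h\Delta-1/2-C\varepsilon$. We have $\nabla\Omega(\Delta)=\nu\Delta$ for some $\nu\ge0$, with $\nu=0$ if $\abs\Delta\le1$. Stationarity of $f_2(\cdot,y)$ reads
\[
g+(1+\nu)\Delta=-\Lambda\Delta/\Theta ,
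\]
and the right side has norm at most $4\varepsilon/B$. With (P3), this gives $\abs\Delta\ge1-C\varepsilon$ and $-\inner h\Delta\ge\abs\Delta-C\varepsilon$. Hence $Y\ge1/2-C\varepsilon\ge1/8$ for large $C_2$.

Both oracles can therefore be simulated from $g$ outside $Z$. Section~\ref{sec:par} with $\Xi=\kappa$ completes the proof. \qed

\end{document}
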